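# The Logarithmic Price of Delay: Batch Temporal Difference Learning on State-Enriched MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov decision process (MDP) can be turned into one with a single delayed reward by recording the accumulated reward in the state and paying it after $T$ steps. We ask how many episodes this delay costs. We consider finite ergodic MDPs with aperiodic integer rewards and estimate the gap $\Delta$ between two action-values from $n$ episodes. Monte Carlo (MC) needs $n$ of order $T$, even to identify the better action. We prove that tabular batch temporal difference (TD) learning identifies it from a number of episodes that does not depend on $T$. Estimating the size of the gap takes order $\log T$ episodes. When $\log T=O(n)$, the variance of TD is $(1+o(1))\Delta^2(T^{1/n}-1)$, and its estimate is asymptotically the true gap times a universal lognormal factor. No estimator that is unbiased on the enriched state graph has smaller variance. The results hold although, at these sample sizes, almost every visited state is visited only once.

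## 1 Introduction

A reward that arrives long after the action that earned it is hard to attribute. Arjona-Medina et al. [2] formalize this difficulty with a construction. They enrich the state of an MDP with the reward accumulated so far and pay that sum at the end of the episode. They argue that delay harms both TD and MC, in the case of TD through updates that are exponentially small in the delay, and they introduce RUDDER to move the reward back. Their TD result concerns online updates and leaves open how much *data* the construction costs. If episodes are stored and replayed, how many does TD need as the delay $T$ grows?

Replayed TD converges to the values of the empirical model [15]. Mannor et al. [11] approximate the bias and variance of these values for large samples. Grünewälder and Obermayer [7] show that on acyclic processes they are the unbiased estimates of minimum variance. Closest to our question, Cheikhi and Russo [5] compute the variance of batch TD as $n\to\infty$ in a fixed process. They bound the error of an action gap by the time that two trajectories need to cross, and they warn that rich states can destroy the benefit of TD. Recent work studies the variance of TD together with control variates [13], and merges equal states across small groups of rollouts to assign credit [14, 16].

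This literature suggests a polynomial price. At time $t$ the accumulated reward is spread over about $\sqrt t$ values. With $n\ll\sqrt T$ episodes, most visited states have a single sample, so large-sample formulas are not justified. Moreover, two independent episodes with different first actions stay apart for at least order $\sqrt T$ steps on average.

We show that the price is a logarithm for estimating the gap, and a constant for deciding its sign. We also obtain the exact leading constant and the limit law. To our knowledge, TD has not been analyzed in this regime before. The proofs view TD as a process that redistributes weights between episodes whenever they meet.

## 2 Bias-Variance for Batch Estimates with Delayed Reward

Consider a finite, time-homogeneous MDP with integer rewards $R_{t+1}$, a fixed policy, and no discount. The state-action pairs $Z_t=(S_t,A_t)$ form a Markov chain. Throughout we assume:

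> **(A)** The chain $Z_t$ has a single recurrent class. This class is aperiodic and contains two paths of positive probability, with the same length and endpoints, whose reward sums differ by one.

Let $\rho_t=\sum_{k<t}R_{k+1}$. The delayed MDP of [2] has the enriched state-actions $X_t=(Z_t,\rho_t)$, with the time also coded in the state. Its only reward is $\rho_T$, paid at the end.

We compare two first actions, that is, two distinct starting pairs $z^+$ and $z^-$. Their gap is
$$\Delta_T=\mathrm E[\rho_T\mid Z_0=z^+]-\mathrm E[\rho_T\mid Z_0=z^-].$$
Under (A), $\Delta_T$ converges geometrically to a limit $\Delta$, and $\mathrm{Var}[\rho_T]/T\to\sigma^2>0$. The data are $n$ independent episodes, where $n$ is even and half of them start in each pair. Constants $c,C,n_0$ depend only on the MDP and the policy. Logarithms are natural.

**MC and Batch TD Estimates.** MC subtracts the two mean returns. Its variance is $(4\sigma^2+o(1))T/n$. If $n=o(T)$, the central limit theorem shows that its sign is asymptotically a fair coin.

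Batch TD is the fixed point of SARSA on the stored episodes. One backward sweep computes it:
$$\hat q_T(z,\rho)=\rho,\qquad \hat q_t(x)=\text{mean of }\hat q_{t+1}(X^i_{t+1})\text{ over all episodes } i \text{ with } X^i_t=x. \tag{1}$$
Its estimate of the gap is $\hat\Delta=\hat q_0(z^+,0)-\hat q_0(z^-,0)$. The algorithm only tests states for equality. It does not know that one coordinate accumulates reward.

**Delay Costs a Logarithm.** The first theorem is a finite-sample bound.

**Theorem 1.** *The estimate $\hat\Delta$ is unbiased for $\Delta_T$. For all $n\ge n_0$ and $T\ge2$,*
$$\mathrm{Var}[\hat\Delta]\le C\,T^{C/n}\,\frac{\log T}{n}.$$

This is part of Theorem A1 in the appendix. The next theorem gives the exact behavior, which depends on the MDP only through $\Delta$.

**Theorem 2.** *Let $\Delta\ne0$ and $n,T\to\infty$.*

*(I) If $\log T=O(n)$, then $\mathrm{Var}[\hat\Delta]=(1+o(1))\,\Delta^2\,(T^{1/n}-1)$.*

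*(II) If $(\log T)/n\to\beta<\infty$, then $\hat\Delta$ converges in law to $\Delta\exp(\sqrt\beta\,\xi-\beta/2)$, where $\xi$ is standard normal.*

*(III) If $(\log T)/n\to\infty$, then $\hat\Delta\to0$ in probability.*

Appendix A3 proves this theorem and the following matching lower bound. Call an estimator *generic* if it is unbiased for the gap under every choice of positive transition probabilities on the graph of enriched state-actions.

**Corollary 1.** *Let $\Delta\neq0$ and fix $\varepsilon>0$. As $T\to\infty$, the least $n$ for which a generic estimator has variance at most $\varepsilon^2\Delta^2$ is*
$$(1+o(1))\,\frac{\log T}{\log(1+\varepsilon^2)},$$
*and batch TD attains it.*

**Decisions Need No Logarithm.** By Theorem 2 (III), the credit that TD assigns vanishes once the delay is superexponential in $n$. Its sign nevertheless survives every delay.

**Theorem 3.** *Let $\Delta\ne0$. For every $\delta>0$ there is an $n_1$ such that, for all $n\ge n_1$ and all $T\ge n_1$,*
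$$\Pr[\operatorname{sign}\hat\Delta=\operatorname{sign}\Delta]\ge1-\delta .$$

Appendix A4 contains the proof.

## 3 Weight Redistribution between Episodes

Give episode $i$ the weight $w_i(0)=\pm2/n$ according to its start $z^\pm$. At each later time, episodes in the same enriched state-action replace their weights by the mean of these weights. Then $\hat\Delta=\sum_iw_i(T)\rho^i_T$, whereas MC uses the initial weights. Step $t$ adds variance of order at most $N_t=\sum_iw_i(t)^2$, which we call the *energy*. The analysis has three parts.

**(I) Meetings equalize nearby weights.** We randomly exchange the labels of episodes whenever they meet. The relabeled episodes are still independent, and the weight along each of them is a reverse martingale. This gives a Poincaré inequality that involves only pairwise meeting probabilities. It does not require many visits to any single state.

**(II) Only a linear profile survives.** Locally equalized weights follow the heat equation. Since they sum to zero, they become approximately proportional to the centered accumulated reward. If $D_t$ denotes their first moment, then $N_t\approx D_t^2/(\sigma^2nt)$. The martingale $D_t$ therefore gains variance $D_t^2/(nt)$ per step. This is a geometric Brownian motion in the time $(\log t)/n$.

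**(III) Monotone profiles stay monotone.** At late times, two episodes rarely exchange their order without meeting. Weights that increase with the accumulated reward therefore keep doing so, up to summable errors. This fixes the sign.

Several ideas are borrowed. Energy estimates and random tracers are standard for averaging processes [1, 4], though in those works the averaging pattern is external noise, while here the episodes create it. The relabeling is a form of stirring [8] and of path switching [9]. Part (II) iterates a compactness argument over scales, as Avellaneda and Lin do in homogenization [3].

## 4 Example

**Charge-Discharge.** Take this task from [2], delay all its rewards, and use the uniform policy. Let $b_t$ indicate the action *discharge*. The reward at step $t$ is $b_t(10-9b_{t-1})$, with $b_{-1}=1$ for a discharged start. Assumption (A) holds, the gap between charging and discharging first is $\Delta=7/2$, and $\sigma^2=85/16$.

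For a relative standard error $\varepsilon$, MC asymptotically needs $85T/(49\varepsilon^2)$ episodes. Batch TD needs $\log T/\log(1+\varepsilon^2)$. These numbers follow from the theorems; we ran no simulations.

## 5 Discussion and Conclusion

**An arithmetic assumption is needed.** Suppose that the two first actions give deterministic rewards that differ by one, and that all later rewards are even. Then the two groups of episodes never meet, and TD equals MC. We make no claim for general real rewards.

**Scope.** The results concern tabular evaluation of a first decision under a fixed policy. They do not contradict the statements of [2] about online updates. Corollary 1 does not restrict methods that exploit the additive structure of the state, as RUDDER is designed to do. Theorem 3 assumes exact arithmetic, since the estimate can become very small.

**Conclusion.** On the delayed MDPs considered here, TD with replay needs exponentially fewer episodes than MC to measure an action gap. To choose the better action, it needs a number of episodes that is independent of the delay.

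# Appendix

## A1 Episodes and Weights

We continue all episodes beyond time $T$ and write $\mathcal F_t$ for their joint history. The centered normal density of variance $r$ is $\varphi_r$, and $\varphi=\varphi_1$.

### A1.1 One and Two Episodes

Let $\nu$ be the stationary law of $Z_t$, $\mu$ the stationary mean reward, and $h(z)=\lim_k(\mathrm E_z\rho_k-k\mu)$. Then $\Delta=h(z^+)-h(z^-)$, and
$$y_t=\rho_t-\mu t+h(Z_t)$$
is a martingale with bounded increments. Its conditional variance per step is a function $\omega(Z_t)$, and $\sigma^2=\sum_z\nu(z)\omega(z)$. Azuma's inequality gives
$$\mathrm E\big[|y_{s+k}-y_s|^p\mid X_s\big]\le C_p\,k^{p/2}. \tag{A1}$$

By (A), $\sigma^2>0$, and the matrix $\sum_rp(z',r\mid z)e^{i\theta r}$ has spectral radius below one for $0<|\theta|\le\pi$. The local limit theorem for finite Markov chains [10, 12] then states that, uniformly in $z,z'$ and $m\in\mathbb Z$,
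$$\sqrt k\,\Pr{}_z[Z_k=z',\rho_k=m]-\nu(z')\,\varphi_{\sigma^2}\big((m-\mu k)/\sqrt k\big)\to0. \tag{A2}$$
Transient starts are covered because the entry time into the recurrent class has geometric tails. In particular, $\Pr_z[\rho_k=m]\le C/\sqrt k$.

**Lemma A1.** *Start two independent episodes $X,X'$ at the same time in arbitrary enriched state-actions. Let $Y=y-y'$, and let $\tau\ge1$ be the first number of steps after which $X=X'$.*

*(a) There are $p_0,k_0>0$ such that $\Pr[\tau\le k]\ge p_0$ whenever $k\ge k_0$ and $|Y_0|\le\sigma\sqrt k$.*

*(b) $\mathrm E[(\rho_k-\rho_k')^+;\tau>k]\le(\rho_0-\rho_0')^++C$ for all $k$.*

*(c) If $\rho_0\le\rho_0'$, then $\Pr[\rho_k\ge\rho_k',\ \tau>k]\le Ck^{-1/4}$.*

*(d) If $f$ is 1-Lipschitz, then $|\mathrm Ef(y_k)-\mathrm Ef(y'_k)|\le|Y_0|+C$.*

*Proof.* (a) By (A2), $\Pr[X_j=X_j']\ge c/\sqrt k$ for $k/2\le j\le k$. The expected number of meetings up to step $k$ is thus at least $c\sqrt k/2$. Given a first meeting, it is at most $1+\sum_{j\le k}C/\sqrt j\le C'\sqrt k$. Dividing gives the claim.

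(b) Let $c_0$ bound the increments of $Y$. The drift of $Y^+$ is zero when $|Y|\ge c_0$ and at most $c_0$ otherwise. By (a), from any time with $|Y|<c_0$, a meeting follows within a fixed number of steps with probability at least $p_0$. So the expected number of such times before $\tau$ is bounded, and $\mathrm EY^+_{k\wedge\tau}\le Y_0^++C$. Finally, $|Y-(\rho-\rho')|\le C$.

(c) By (b) and (A2), the probability is at most $C/\ell+C\ell/\sqrt k$ for every $\ell\ge1$. Take $\ell=k^{1/4}$.

(d) Run the episodes independently until $Z=Z'$, which takes bounded expected time. Afterwards give them the same transitions and rewards. □

For the starts $z^\pm$, optional stopping gives
$$\Delta^2\le \mathrm EY_{T\wedge\tau}^2\,\Pr[\tau>T]\le C\,(\mathrm E[T\wedge\tau])^2/T.$$
For $\Delta\ne0$, this is the $\sqrt T$ bound quoted in the introduction.

### A1.2 Weights

A *weight vector at time $s$* is an $\mathcal F_s$-measurable $w(s)\in\mathbb R^n$. For $t>s$ it evolves by $w(t)=\boldsymbol A_tw(t-1)$. The symmetric stochastic matrix $\boldsymbol A_t$ averages within each *group* of episodes that have equal $X_t$. The sum of the weights is preserved, while $N_t=\sum_iw_i(t)^2$ and $\max_i|w_i(t)|$ do not increase. The *TD weights* start from $w_i(0)=\pm2/n$.

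**Lemma A2.** *Let $f_t(x)=\mathrm E[f(X_u)\mid X_t=x]$. Then $\sum_iw_i(t)f_t(X_t^i)$ is a martingale for $s\le t\le u$. Its increment has conditional variance*
$$\sum_iw_i(t)^2\,\mathrm{Var}[f_{t+1}(X^i_{t+1})\mid X_t^i].$$
*For the TD weights, $\hat\Delta=\sum_iw_i(T)\rho_T^i$.*

*Proof.* Averaging within groups does not change a weighted sum of a function of the current state. The increment is therefore $\sum_iw_i(t)\big(f_{t+1}(X^i_{t+1})-f_t(X^i_t)\big)$, a sum of conditionally independent centered terms.

The TD weights are constant on groups, so Eq. (1) gives
$$\sum_iw_i(t)\hat q_t(X^i_t)=\sum_iw_i(t)\hat q_{t+1}(X^i_{t+1})=\sum_iw_i(t+1)\hat q_{t+1}(X^i_{t+1}).$$
Iterate from $0$ to $T$. □

In particular, $D_t=\sum_iw_i(t)y^i_t$ is a martingale whose conditional variance per step is
$$\sum_iw_i(t)^2\,\omega(Z^i_t)\le CN_t. \tag{A3}$$
For the TD weights, $D_0=\Delta$ and $N_0=4/n$.

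### A1.3 Stirring

Fix $s$. At every time $t>s$, permute each group uniformly, using independent auxiliary randomness. Let $J_i(t)$ be the image of $i$ under the permutations at times $s+1,\dots,t$. The *stirred episode* $i$ is $\tilde X^i_t=X_t^{J_i(t)}$. We write $\Pr^*$ and $\mathrm E^*$ for averages over the permutations with the episodes held fixed.

**Lemma A3.** *Let $u>s$.*

*(a) Given $\mathcal F_s$, the stirred episodes have the same joint law as the original ones.*

*(b) $w_j(u)=\sum_iw_i(s)\Pr^*[J_i(u)=j]$.*

*(c) Restricted to the event that stirred episodes $i$ and $j$ meet in $(s,u]$, the pair $(J_i(u),J_j(u))$ is exchangeable under $\Pr^*$.*

*(d) Let $\psi_j\ge0$ be one fixed function of $X_u^j$ and of the multiset $\{X^1_u,\dots,X^n_u\}$. Then*
$$\mathrm E\Big[\sum_jw_j(u)^2\psi_j\,\Big|\,\mathcal F_s\Big]\le\sum_iw_i(s)^2\,\mathrm E[\psi_i\mid\mathcal F_s].$$

*(e) Let $p_{ij}$ be the probability, given $\mathcal F_s$, that episodes $i$ and $j$ meet in $(s,u]$. Then*
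$$\sum_{i,j}p_{ij}\,(w_i(s)-w_j(s))^2\le36\,n\,\mathrm E[N_s-N_u\mid\mathcal F_s].$$

*Proof.* (a) We have $\tilde X^i_{t+1}=X^{J_i(t)}_{t+1}$. Given the episodes and permutations up to time $t$, these are independent transitions from the states $\tilde X^i_t$.

(b) Under $\Pr^*$, $J_i(t)$ is a Markov chain with transition matrices $\boldsymbol A_t$.

(c) Whether the first meeting occurs at time $t$ is determined by the earlier permutations. The permutation at time $t$ then makes the pair exchangeable, and later permutations preserve this.

(d) By (b) and Jensen's inequality, $\sum_jw_j(u)^2\psi_j\le\sum_iw_i(s)^2\,\mathrm E^*\psi_{J_i(u)}$. Now use (a).

(e) Choose $I$ uniformly and put $\zeta_t=w_{J_I(t)}(t)$. The chain $J_I(t)$ has uniform marginals and symmetric transition matrices, so its reversal uses the same matrices. Since $w(t)=\boldsymbol A_tw(t-1)$, the process $\zeta_t$ is a reverse martingale under $\Pr^*$, with $\mathrm E^*\zeta_t^2=N_t/n$. Doob's inequality and the triangle inequality give
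$$\mathrm E^*\max_{s\le t\le u}(\zeta_t-\zeta_s)^2\le9(N_s-N_u)/n.$$
With $o_i=\max_t|w_{J_i(t)}(t)-w_i(s)|$, this reads $\sum_i\mathrm E^*o_i^2\le9(N_s-N_u)$.

Stirred episodes carry equal weights when they meet. A meeting of $i$ and $j$ therefore implies $(w_i(s)-w_j(s))^2\le2o_i^2+2o_j^2$. Sum over $i,j$, take expectations, and use (a). □

## A2 Decay of the Energy

For $s\ge1$ define
$$\eta_i=\frac{y^i_s}{\sigma\sqrt s},\qquad M_s=\frac1n\sum_i\eta_i^4,\qquad B_s=\sum_iw_i(s)^2(\eta_i^4+M_s).$$
The quantity $B_s$ penalizes weight on outliers and widely spread configurations. The heat equation predicts that the energy at time $(1+r)s$ is
$$\mathcal E_s(r)=\int\frac{\big(\sum_iw_i(s)\varphi_r(x-\eta_i)\big)^2}{\sum_i\varphi_r(x-\eta_i)}\,dx .$$
By the Cauchy-Schwarz inequality, the integrand is at most $\sum_iw_i(s)^2\varphi_r(x-\eta_i)$. Hence $\mathcal E_s(r)\le N_s$.

### A2.1 The Heat Equation Predicts the Energy

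The next lemma requires no relation between $n$ and $s$.

**Lemma A4.** *For every $K\ge2$ and $\epsilon>0$, the following holds once $n$ and $s$ are both large enough. For all states and weights at time $s$, and all integers $u\in[2s,Ks]$,*
$$\mathrm E\big[\,|N_u-\mathcal E_s(u/s-1)|\ \big|\ \mathcal F_s\big]\le\epsilon\,(N_s+B_s).$$

*Proof.* Suppose that the bound fails along a sequence of configurations with $n,s\to\infty$. The left side is at most $N_s$, so $B_s\le N_s/\epsilon$. Scale the weights so that $N_s=n$.

The probability measures $\frac1n\sum_i\delta_{\eta_i}$ and $\frac1n\sum_iw_i^2\delta_{\eta_i}$ have fourth moments at most $1/\epsilon$. Along a subsequence they converge weakly to measures $m$ and $\bar m$, the signed measures $\frac1n\sum_iw_i\delta_{\eta_i}$ converge weakly to some $\lambda$, and $u/s-1\to r_*\ge1$. Put
$$e(r)=\int\frac{(\lambda*\varphi_r)^2}{m*\varphi_r}\,dx .$$
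The dominating functions noted above, divided by $n$, are probability densities that converge to $\bar m*\varphi_r$. Generalized dominated convergence shows that $\mathcal E_s(u/s-1)/n\to e(r_*)$ and that $e$ is continuous on $(0,\infty)$. We reach a contradiction by proving $N_u/n\to e(r_*)$ in $L^1$.

**Sums over intervals.** Let $t/s-1\to r>0$. For a bounded interval $I$, let $\mathcal I$ be the set of episodes with $y_t^i/(\sigma\sqrt s)\in I$. We claim that, in probability,
$$\frac{|\mathcal I|}n\to\int_Im*\varphi_r,\qquad\frac1n\sum_{i\in\mathcal I}w_i(t)\to\int_I\lambda*\varphi_r. \tag{A4}$$

First replace the indicator of $I$ by a bounded Lipschitz function. The mean of the weighted sum converges by Lemma A2 and the central limit theorem. By Lemmas A2 and A1(d), its variance is $O(n^{-2}(t-s)N_s/s)=O(1/n)$. Constant weights give the statement for counts. Indicators follow by approximation, because $\frac1n\sum_{i\in\mathcal J}|w_i(t)|\le\sqrt{|\mathcal J|/n}$ for every set $\mathcal J$.

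**Lower bound.** For finitely many disjoint intervals,
$$N_u\ge\sum_I\frac{1}{|\mathcal I|}\Big(\sum_{i\in\mathcal I}w_i(u)\Big)^2.$$
Apply (A4) to a fine partition of a large interval. This gives $(e(r_*)-N_u/n)^+\to0$ in probability, and hence in $L^1$.

**Upper bound.** Fix $\kappa\in(0,1/4)$, a large $L$, and $\delta$ with $\delta^2\le\kappa/4$ and $L/\delta\in\mathbb N$. The time interval $[u-2\kappa s,u]$ eventually contains at least $\kappa/\delta^2$ consecutive windows of length $k=\lceil\delta^2s\rceil$. The energy drops by at most $n$ in total, so one window $[t,t+k]$ satisfies
$$\mathrm E[N_t-N_{t+k}]\le n\delta^2/\kappa .$$
Pass to a subsequence on which $t/s-1\to r\in[r_*-2\kappa,r_*]$. Cut $[-L,L)$ into cells of length $\delta$, and split $N_t$ into three parts.

- *Episodes outside $[-L,L)$.* By Lemma A3(d) and (A1), their expected contribution is at most $Cn(1/\epsilon+K^2)/L^4$.
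- *Cell means.* These contribute $\sum_I(\sum_{i\in\mathcal I}w_i(t))^2/|\mathcal I|$. By (A4) and the Cauchy-Schwarz inequality, its expectation is at most $n(e(r)+o(1))$.
- *Deviations from the cell means.* These contribute $\sum_I\frac1{2|\mathcal I|}\sum_{i,j\in\mathcal I}(w_i(t)-w_j(t))^2$.

For the last part, (A4) shows that with probability tending to one every cell holds at least $c_L\delta n$ episodes. Here $c_L>0$ does not depend on $\delta$ or $r$. By Lemma A1(a), two episodes in one cell meet during the window with probability at least $p_0$. Lemma A3(e) therefore bounds the expected contribution by $18n\delta/(c_Lp_0\kappa)+o(n)$.

Now use $N_u\le N_t$, and let $\delta\to0$, then $L\to\infty$, then $\kappa\to0$. We obtain $\limsup\mathrm EN_u/n\le e(r_*)$. Together with the lower bound, this proves convergence in $L^1$. □

### A2.2 Only the First Moment Survives

From now on, all weight vectors sum to zero. Put
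$$\bar N_s=\sigma^2ns\,N_s,\qquad\bar B_s=\sigma^2ns\,B_s,\qquad\|w\|_s^2=\bar N_s+\bar B_s .$$
For fixed states at time $s$, $\|\cdot\|_s$ is a norm on weight vectors.

**Lemma A5.** *For $r\ge1$,*
$$\Big|\sqrt{\sigma^2nrs\,\mathcal E_s(r)}-\chi\,|D_s|\Big|\le C\sqrt{\bar B_s/r}\,,$$
*where $0\le\chi\le C$, and $\chi\to1$ uniformly as $M_s/r^2\to0$.*

*Proof.* Put $x_i=\eta_i/\sqrt r$, $M=M_s/r^2$, $B=B_s/r^2$, and
$$d=\sum_iw_ix_i=\frac{D_s}{\sigma\sqrt{rs}},\qquad p(x)=\frac1n\sum_i\varphi(x-x_i).$$
After a change of variables, $\sqrt{\mathcal E_s(r)}$ is the norm of $\sum_iw_i\varphi(\cdot-x_i)$ in $L^2(dx/(np))$. We must show that it equals $\chi|d|/\sqrt n+O(\sqrt B)$.

If $M>1/2$, then $\mathcal E_s(r)\le N_s\le2B$ and $d^2/n\le N_s\sqrt M\le2B$. We can take $\chi=1$.

If $M\le1/2$, at least half of the $x_i$ lie in $[-1,1]$, so $p(x)\ge c\,\varphi(x)e^{-|x|}$. The terms with $|x_i|>1$ together have norm at most $(\sum_{|x_i|>1}w_i^2)^{1/2}\le\sqrt B$. For $|x_i|\le1$, Taylor's formula gives
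$$\varphi(x-x_i)=\varphi(x)\big(1+xx_i+O(x_i^2e^{2|x|})\big).$$
Since $\sum_iw_i=0$ and $\sum_i|w_i|x_i^2\le\sqrt{nB}$, the terms with $|x_i|\le1$ sum to
$$d\,x\varphi(x)+O\big(\sqrt{nB}\,e^{2|x|}\varphi(x)\big).$$
The error has norm $O(\sqrt B)$. The main term has norm $\chi|d|/\sqrt n$, where $\chi^2=\int x^2\varphi^2/p\le C$. As $M\to0$ we have $p\to\varphi$ pointwise, so $\chi\to1$ by dominated convergence. □

**Lemma A6.** *There are integers $K$ and $n_0$ such that, for $n,s\ge n_0$,*
$$\mathrm E\big[\|w\|_{Ks}^2\mid\mathcal F_s\big]\le\tfrac18\|w\|_s^2+CD_s^2 .$$

*Proof.* For $t\le u$, (A1) gives $\mathrm E[y_u^4\mid X_t]\le\frac32y_t^4+Cu^2$. Lemma A3(d) then yields
$$\mathrm E[\bar B_u\mid\mathcal F_t]\le\frac{3t}{2u}\,\bar B_t+C\,\frac ut\,\bar N_t. \tag{A5}$$
Let $K=2^\ell$. Lemma A4 with $\epsilon=K^{-2}$ and Lemma A5 give, for $0\le j\le\ell$,
$$\mathrm E[\bar N_{2^js}\mid\mathcal F_s]\le CD_s^2+C2^{-j}\|w\|_s^2 ,$$
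where $C$ does not depend on $\ell$. Insert this into (A5) with $u=2t$, where the first coefficient is $3/4$, and iterate. The result is
$$\mathrm E[\|w\|^2_{Ks}\mid\mathcal F_s]\le C(3/4)^\ell\|w\|_s^2+CD_s^2.$$
Choose $\ell$ large, and then choose $n_0$ from Lemma A4. □

### A2.3 The Finite-Sample Bound

**Theorem A1.** *The estimate $\hat\Delta$ is unbiased. For the TD weights, $n\ge n_0$ and $t\ge1$,*
$$\mathrm E\|w\|_t^2+\mathrm ED_t^2\le Ct^{C/n}. \tag{A6}$$
*Consequently, $\mathrm{Var}[\hat\Delta]\le CT^{C/n}(\log T)/n$ for $T\ge2$.*

*Proof.* Unbiasedness is Lemma A2 with $f(z,\rho)=\rho$ and $u=T$.

For $t\le n_0$ we have $\|w\|_t^2\le C$, since $N_t\le4/n$. Iterate Lemma A6 along the times $K^kn_0$, and use (A5) and the monotonicity of $N_t$ between them. As $\mathrm ED_t^2$ is nondecreasing, we obtain $\mathrm E\|w\|_t^2\le C(1+\mathrm ED_t^2)$ for all $t\ge1$. By (A3),
$$\mathrm ED_{t+1}^2-\mathrm ED_t^2\le C\,\mathrm EN_t\le\frac C{nt}\,(1+\mathrm ED_t^2).$$
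Multiplying these growth factors proves (A6).

For $f(z,\rho)=\rho$ we have $f_t(z,\rho)=\rho+\mu(T-t)+O(1)$. Lemma A2 therefore gives
$$\mathrm{Var}[\hat\Delta]\le C\sum_{t<T}\mathrm EN_t\le\frac Cn+\sum_{1\le t<T}\frac{Ct^{C/n}}{nt},$$
which is the claimed bound. □

## A3 The Limit Law

*Proof of Theorem 2.* We first restrict all times to $t\le e^{\bar\beta n}$ for an arbitrary fixed $\bar\beta$, on which constants may depend. In this range, (A6) bounds $\mathrm E\|w\|_t^2$, $\mathrm ED_t^2$ and $\sum_t\mathrm EN_t$ by constants.

**The energy follows the first moment.** We show that
$$\mathrm E|\bar N_t-D_t^2|\to0\quad\text{as }n,t\to\infty. \tag{A7}$$
Fix a large $Q$, and put $s=\lceil t/Q\rceil$ and $r=t/s-1$. Lemma A4 gives $\mathrm E|\bar N_t-\sigma^2nt\,\mathcal E_s(r)|\to0$. Lemma A5 and the Cauchy-Schwarz inequality give
$$\mathrm E\big|\sigma^2nt\,\mathcal E_s(r)-\chi^2D_s^2\big|\le C/\sqrt r .$$
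On $\{M_s\le r\}$, the factor $\chi$ tends to one uniformly as $Q\to\infty$. On the complement, $D_s^2\le\bar N_s\sqrt{M_s}\le\bar B_s/\sqrt r$. Finally, $\mathrm E(D_t-D_s)^2\le CQ/n$ by (A3). Letting $n,t\to\infty$ and then $Q\to\infty$ proves (A7).

**The quadratic variation follows the energy.** Let $P$ be the transition matrix of $Z_t$, and solve $g-Pg=\omega-\sigma^2$. By (A3), the predictable quadratic variation of $D$ satisfies
$$\langle D\rangle_t-\sigma^2\sum_{k<t}N_k=\sum_{k<t}\sum_iw_i(k)^2\big(g(Z^i_k)-g(Z^i_{k+1})\big)+\sum_{k<t}\sum_iw_i(k)^2\big(g(Z^i_{k+1})-Pg(Z^i_k)\big).$$
Averaging lowers the energy of each group, and $g$ is constant on groups. Replacing $w_i(k)$ by $w_i(k+1)$ in $\sum_iw_i(k)^2g(Z^i_{k+1})$ thus changes that sum by at most $C(N_k-N_{k+1})$. The first double sum therefore telescopes to $O(N_0)=O(1/n)$. The second is a martingale of variance $O(n^{-2})$, because $|w_i|\le2/n$.

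Since $\sigma^2N_k=\bar N_k/(nk)$, Doob's inequality and (A7) give
$$\mathrm E\max_{t\le T}\Big|\langle D\rangle_t-\sum_{1\le k<t}\frac{D_k^2}{nk}\Big|=o\Big(\frac{\log T}n\Big). \tag{A8}$$

**The last step.** We have $\hat\Delta-D_T=-\sum_iw_i(T)h(Z_T^i)$. Its second moment is at most $Cn\,\mathrm EN_T\le C/T$. Its variance is also at most $C/n$ by Lemma A2, because the oscillation of $P^kh$ decays geometrically.

**Part (I).** By (A8), uniformly for $1\le t\le T$,
$$\mathrm ED_t^2=\Delta^2+\sum_{1\le k<t}\frac{\mathrm ED_k^2}{nk}+o\Big(\frac{\log T}n\Big).$$
The sequence $\Delta^2t^{1/n}$ solves the same equation up to $O(1/n)$. The discrete Gronwall inequality gives
$$\mathrm{Var}[D_T]=\Delta^2(T^{1/n}-1)+o\big((\log T)/n\big).$$
Passing from $D_T$ to $\hat\Delta$ changes the variance by $O(\sqrt{\log T}/n)$. As $T^{1/n}-1\ge(\log T)/n$, part (I) follows.

**Part (II).** We use the following case of [6, Theorem 7.4.1]. Let $U_n$ be square-integrable martingales with $U_n(0)\to\Delta$ in probability. Let $V_n$ be nondecreasing, with $U_n^2-V_n$ a martingale. Suppose that on each bounded interval:

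- the largest squared jump of $U_n$ and the largest jump of $V_n$ tend to zero in $L^1$;
- $V_n(b)-\int_0^bU_n^2\to0$ uniformly in probability.

Then $U_n$ converges in law to the solution of $dU=U\,dW$ with $U(0)=\Delta$, where $W$ is Brownian motion.

Take $U_n(b)=D_{\lfloor e^{nb}\rfloor}$ and $V_n(b)=\langle D\rangle_{\lfloor e^{nb}\rfloor}-\langle D\rangle_1$. The jumps of $V_n$ are $O(1/n)$, and
$$\sum_t\mathrm E(D_{t+1}-D_t)^4\le C\sum_t\mathrm EN_t^2\le C/n.$$
This verifies the first condition. The second follows from (A8) applied up to time $e^{\bar\beta n}$, since the sum there differs from the integral by $O(\max_tD_t^2/n)$. The limit $\Delta\exp(W_b-b/2)$ is continuous, so we may evaluate at $b=(\log T)/n$. This proves part (II).

**Part (III).** Fix $b>0$ and put $s=\lfloor e^{bn}\rfloor$, which is eventually below $T$. Stir from time $s$, and set $c_{ij}=w_i(s)^+w_j(s)^-/\sum_lw_l(s)^+$, with $c_{ij}=0$ if $w(s)=0$. By Lemma A3(b),
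$$\hat\Delta=\sum_{i,j}c_{ij}\,\mathrm E^*[\tilde\rho_T^i-\tilde\rho_T^j].$$
By Lemma A3(c), the event that $i$ and $j$ meet contributes nothing. Lemmas A3(a) and A1(b) now give, uniformly in $T$,
$$\mathrm E\big[|\hat\Delta|\mid\mathcal F_s\big]\le C\sum_i|w_i(s)|(1+|y_s^i|)\le C\sqrt{\bar N_s(1+M_s)}\,.$$
Here $\mathrm EM_s\le C$. By (A7) and the proof of part (II), $\bar N_s$ converges in law to $\Delta^2\exp(2\sqrt b\,\xi-b)$. This limit tends to zero in probability as $b\to\infty$, which proves part (III). □

*Proof of Corollary 1.* We repeat the argument of [7] for our sampling scheme. Give each edge of the enriched graph a positive parameter, and draw paths from each start with probability proportional to the product of their parameters. This describes exactly the Markov chains with positive transition probabilities on the graph. They form a full exponential family, so the edge counts are complete and sufficient.

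The estimate $\hat\Delta$ is a function of these counts. It is unbiased for all these chains, because Lemma A2 uses only the Markov property and the independence of episodes. By the Lehmann-Scheffé theorem it has the least variance among generic estimators. This variance is nonincreasing in $n$, since an estimator may ignore episodes.

For $n\sim c\log T$, Theorem 2 (I) shows that the variance tends to $\Delta^2(e^{1/c}-1)$. This limit crosses $\varepsilon^2\Delta^2$ at $c=1/\log(1+\varepsilon^2)$. □

## A4 The Sign Survives Every Delay

### A4.1 Monotone Weights

At a time when all $\rho^i$ are distinct, rank the episodes by increasing $\rho$. For a zero-sum vector $w$, let the *tail sum* $W_l$ be the total weight of the ranks above $l$, for $1\le l<n$. Summation by parts gives
$$\sum_iw_i\rho^i=\sum_lW_l\,(\rho^{(l+1)}-\rho^{(l)}). \tag{A9}$$
Write $|w|=\max_l|W_l|$, so that $\max_i|w_i|\le2|w|$. Write $w\preceq w'$ if every tail sum of $w$ is at most that of $w'$.

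A nonzero zero-sum vector $v$ is *monotone* if it is nondecreasing in the rank. Its tail sums are concave in $l$ and vanish at $l=0$ and $l=n$. Each of them, for $1\le l<n$, is therefore at least $|v|/n$. We call $w$ *$\theta$-monotone* if $(1-\theta)v\preceq w\preceq(1+\theta)v$ for some monotone $v$. If $\theta<1$, the sum (A9) is then positive.

**Lemma A7.** *Let $n$ be large, $s\ge n^{300}$ and $u\ge2s$. With probability at least $1-C/n$, ranks are defined at times $s$ and $u$, and the following holds. Every vector that is $\theta$-monotone at time $s$, with $\theta\le1/2$, evolves into a $(\theta+C/n)$-monotone vector at time $u$.*

*Proof.* Cut $[s,u]$ into blocks $[t,t']$ with $t^{0.95}\le t'-t\le3t^{0.95}$. In each block, stir from time $t$ and put
$$\Gamma=\max_i\mathrm E^*\big|\tilde\rho^i_{t'}-\rho^i_t-\mu(t'-t)\big|,\qquad\Lambda=\sum_{i,j:\ \rho_t^i<\rho_t^j}\Pr{}^*\big[\tilde\rho^i_{t'}\ge\tilde\rho^j_{t'},\ i\text{ and }j\text{ do not meet}\big].$$
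Let $R=\max_i\rho_t^i-\min_i\rho^i_t$. Call the block *good* if ranks are defined at both ends and
$$R\ge t^{0.49},\qquad\Gamma\le t^{0.48},\qquad\Lambda\le t^{-0.1}.$$

**All blocks are good with high probability.** The four conditions fail with the following probabilities.

- Ties have probability at most $Cn^2t^{-1/2}$, by (A2).
- If $R<t^{0.49}$, then episodes $2,\dots,21$ all lie within $t^{0.49}$ of episode $1$. This has probability at most $Ct^{-0.2}$.
- Lemma A3(a), Jensen's inequality and (A1) with $p=40$ give $\Pr[\Gamma>t^{0.48}]\le Cnt^{-0.2}$.
- Lemmas A3(a) and A1(c) give $\Pr[\Lambda>t^{-0.1}]\le Cn^2t^{-0.13}$.

At most $Ct^{0.05}$ blocks start in $[t,2t]$. So all blocks are good except with probability $Cn^2s^{-0.08}\le C/n$.

Now fix a good block, and let $\boldsymbol A$ be the evolution across it.

**Positive tail sums almost stay positive.** Let $g\succeq0$ have tail sums $G_l$. Then $g=\sum_lG_l(\boldsymbol e_{(l+1)}-\boldsymbol e_{(l)})$, where $\boldsymbol e_{(l)}$ is the unit vector of rank $l$. By Lemma A3(b,c), each tail sum of $\boldsymbol A(\boldsymbol e_{(l+1)}-\boldsymbol e_{(l)})$ is at least minus the $\Pr^*$-probability that these two stirred episodes exchange their order without meeting. Hence
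$$\text{every tail sum of }\boldsymbol Ag\text{ is at least }-\Lambda|g|. \tag{A10}$$

**Monotone vectors almost stay monotone.** Let $v$ be monotone, and let $j$ rank below $j'$ at time $t'$. Let $I$ and $I'$ be the stirred episodes that end in $j$ and $j'$. Then $(\boldsymbol Av)_j-(\boldsymbol Av)_{j'}=\mathrm E^*[v_I-v_{I'}]$.

The event that they meet contributes zero, by Lemma A3(c). Otherwise, $v_I>v_{I'}$ requires an exchange of order. The difference is therefore at most $4\Lambda|v|$. Let $v'$ be the running maximum of $\boldsymbol Av$ in rank order, minus its mean. It is nondecreasing, sums to zero, and satisfies
$$|\boldsymbol Av-v'|\le4n\Lambda|v|. \tag{A11}$$

**Monotone vectors do not collapse.** By (A9), $\sum_iv_i\rho_t^i\ge R|v|/n$. By Lemma A3(b), and since $R/\Gamma\ge n^3$,
$$\sum_j(\boldsymbol Av)_j\,\rho^j_{t'}\ge\frac{R|v|}n-2n|v|\Gamma\ge\frac{R|v|}{2n}.$$
Each episode $j$ is the endpoint of some stirred episode with $\Pr^*$-probability at least $1/n$. The range at time $t'$ is thus at most $R+2n\Gamma\le2R$. Now (A9) gives $|\boldsymbol Av|\ge|v|/(4n)$. By (A11), $|v'|\ge|v|/(8n)$. So $v'$ is monotone, and all its tail sums are at least $|v|/(8n^2)$.

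**The errors are summable.** Suppose $(1-\theta)v\preceq w\preceq(1+\theta)v$ with $\theta\le1$. Apply (A10) to $w-(1-\theta)v$ and to $(1+\theta)v-w$, and then use (A11). The tail sums of $\boldsymbol Aw$ lie between those of $(1-\theta)v'$ and $(1+\theta)v'$, up to an error of $10n\Lambda|v|$. Hence $\boldsymbol Aw$ is $(\theta+80n^3\Lambda)$-monotone. Over all blocks, these increments sum to at most $Cn^3s^{-0.05}\le C/n$. □

### A4.2 The TD Weights Become Monotone

*Proof of Theorem 3.* By symmetry, let $\Delta>0$. It suffices to prove $\Pr[\hat\Delta>0]\to1$ along every sequence with $n,T\to\infty$. If $(\log T)/n$ has a finite limit, this follows from Theorem 2 (II). Passing to subsequences, we may therefore assume $T\ge e^n$.

Take $K$ from Lemma A6. Put $L=\lceil n^{1/4}\rceil$ and $t_k=K^kn^{300}$ for $0\le k\le L$. Then $\log t_L=o(n)$, and $T\ge2t_L$ for large $n$. We compare the TD weights $w$ with the reference weights $v$ that start from
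$$v_i(t_0)=\frac{\rho^i_{t_0}-\frac1n\sum_j\rho^j_{t_0}}{\sigma^2nt_0}.$$
Write $D^v_t=\sum_iv_i(t)y^i_t$. By (A1) and the law of large numbers, $D^v_{t_0}\to1$ in probability and $\|v\|_{t_0}=O_P(1)$. The vector $v(t_0)$ is monotone whenever ranks are defined. By Lemma A7, $v(t_L)$ is $(C/n)$-monotone with probability tending to one.

Let $\Omega_k$ be the event that $D_{t_j}\ge\Delta/2$ and $\|w\|_{t_j}^2\le\sqrt n$ for all $j\le k$. By (A3) and (A6),
$$\mathrm E(D_{t_L}-\Delta)^2\le C(\log t_L)/n\to0,\qquad \mathrm E\|w\|^2_{t_j}\le C .$$
Doob's and Markov's inequalities give $\Pr[\Omega_L]\to1$.

**The two vectors align.** On $\Omega_k$ define
$$c_k=D^v_{t_k}/D_{t_k},\qquad g_k=v(t_k)-c_k\,w(t_k).$$
The vector $g_k$ has zero sum and zero first moment. Let $g'$ be its evolution to time $t_{k+1}$, and let $d=\sum_ig'_i\,y^i_{t_{k+1}}$. Lemma A6 and (A3) give
$$\mathrm E\big[\|g'\|_{t_{k+1}}^2\mid\mathcal F_{t_k}\big]\le\tfrac18\|g_k\|_{t_k}^2,\qquad\mathrm E[d^2\mid\mathcal F_{t_k}]\le\frac Cn\|g_k\|_{t_k}^2 .$$
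On $\Omega_{k+1}$ we have $c_{k+1}-c_k=d/D_{t_{k+1}}$ and $g_{k+1}=g'-(c_{k+1}-c_k)\,w(t_{k+1})$. Therefore
$$\mathrm E\big[\|g_{k+1}\|^2_{t_{k+1}}\mathbf 1_{\Omega_{k+1}}\mid\mathcal F_{t_k}\big]\le\Big(\frac14+\frac C{\sqrt n}\Big)\|g_k\|_{t_k}^2\mathbf 1_{\Omega_k}.$$
For large $n$ the factor is at most $1/2$. Iterating conditionally on $\mathcal F_{t_0}$, and using $\|g_0\|_{t_0}=O_P(1)$, we find
$$\|g_L\|_{t_L}=O_P(2^{-L/2}),\qquad\sum_{k<L}|c_{k+1}-c_k|=O_P(n^{-1/2}).$$
In particular, $c_L\to1/\Delta$ and $D^v_{t_L}\to1$ in probability.

**Alignment implies monotonicity.** By the Cauchy-Schwarz inequality, $|g_L|\le\|g_L\|_{t_L}/(\sigma\sqrt{t_L})$. On the other hand,
$$D^v_{t_L}\le2|v(t_L)|\sum_i|y^i_{t_L}|=|v(t_L)|\,O_P(n\sqrt{t_L}).$$
Hence $|g_L|/|v(t_L)|=O_P(n2^{-L/2})=o_P(1/n)$.

The monotone vector that witnesses the $(C/n)$-monotonicity of $v(t_L)$ has all tail sums at least $|v(t_L)|/(2n)$. So $c_Lw(t_L)=v(t_L)-g_L$ is $\frac12$-monotone with probability tending to one. Since $c_L\to1/\Delta>0$, the same holds for $w(t_L)$.

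Finally, apply Lemma A7 on $[t_L,T]$. With probability tending to one, $w(T)$ is $(\frac12+C/n)$-monotone. Then $\hat\Delta>0$ by Lemma A2 and (A9). □

## A5 References

[1] D. Aldous and D. Lanoue. A lecture on the averaging process. *Probability Surveys*, 9:90–102, 2012.

[2] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. arXiv:1806.07857, 2018.

[3] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Communications on Pure and Applied Mathematics*, 40:803–847, 1987.

[4] M. Balázs, F. Rassoul-Agha, and T. Seppäläinen. The random average process and random walk in a space-time random environment in one dimension. arXiv:math/0507226, 2005.

[5] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.

[6] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

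[7] S. Grünewälder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 83(3):289–330, 2011.

[8] T. E. Harris. Nearest-neighbor Markov interaction processes on multidimensional lattices. *Advances in Mathematics*, 9:66–89, 1972.

[9] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9:1141–1164, 1959.

[10] A. N. Kolmogorov. A local limit theorem for classical Markov chains. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 13:281–300, 1949.

[11] S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis. Bias and variance approximation in value function estimates. *Management Science*, 53(2):308–322, 2007.

[12] S. V. Nagaev. Some limit theorems for stationary Markov chains. *Theory of Probability and Its Applications*, 2:378–406, 1957.

[13] H.-R. Pan and B. Schölkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.

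[14] Y. Ren, H. Zhu, L. Yang, S. Xu, P. Lai, and B. Zhang. CREBO: Cross-rollout empirical Bellman optimization for long-horizon agentic reinforcement learning. arXiv:2609.35082, 2026.

[15] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

[16] X. Yao, H. Fu, W. Liu, and C. Zhang. Back to the definition: Estimating step-level advantages via trajectory graphs for agentic reinforcement learning. arXiv:2609.28963, 2026.
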